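# Tight Bounds on Robustness against RC11 and KAT-Definable Memory Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concurrent program is *robust* against a memory model if all its executions under that model are sequentially consistent (SC). A recent metatheorem of Conrado, Spengler, Atig and Pavlogiannis places robustness in PSPACE for every prefix-closed model definable in Kleene Algebra with Tests (KAT), including RC11. Their algorithm spends $O(k^2m^2)$ bits on the memory model, where $k$ counts threads and locations and $m$ is the size of the model.

We determine how far this overhead can be reduced. For RC11, it is $\Theta(k^2)$ bits of nondeterministic space, whereas $O(k)$ bits suffice for Release/Acquire (RA) and RC20. If a program may also run arbitrarily many copies of a seven-state thread, robustness against RC11 becomes 2EXPSPACE-complete, while it stays in PSPACE for RA and RC20. Over all prefix-closed KAT models, the worst-case overhead is $\Theta(km^2)$, and it is $\Theta(k^2m^2)$ for deterministic monitors. All lower bounds are unconditional, and use programs with compare-and-swap.

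## 1 Introduction

Compilers and processors let threads observe shared memory in ways that no interleaving explains. A *memory model* delimits these weak behaviors. A program that has none of them is *robust* against the model, and can be understood and verified under Sequential Consistency (SC).

Robustness is known to be in PSPACE for TSO [4], POWER [6], RA [14] and RC20 [17]. Conrado, Spengler, Atig and Pavlogiannis [1] recently proved this bound at once for all prefix-closed models definable in KAT. In particular, they obtained it for RC11 [15], the repaired C/C++11 model, including its $\mathsf{sc}$ accesses.

As SC reachability is already PSPACE-hard, this suggests that robustness is equally hard under all these models. However, the checkers run the program under SC with additional bookkeeping, and the size of this bookkeeping appears in the exponent of their running time. Let $k$ be the number of threads plus the number of locations, and $m$ the size of the model. The algorithm of [1] spends $O(k^2m^2)$ bits on the model. For RC11, whose definition grows with the number of locations, this is $O(k^4)$ with a compact definition. *How much must a robustness checker remember, and does the answer depend on the model?*

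**Our contributions.** We answer this question with matching lower and upper bounds. Below, $N$ is the size of the input, and $S$ is the number of SC configurations of the program. A *witness* is an execution that the model allows and SC does not. Our main lower bound concerns RC11 itself.

**Theorem 1.1.** *There is a family of programs with $N=k^{O(1)}$ and $S=2^{O(k\log k)}$ on which robustness against RC11 cannot be decided in nondeterministic space $o(k^2)$. For infinitely many $k$, the family contains a non-robust program all of whose witnesses have $2^{\Omega(k^2)}$ events.*

Thus, the shortest witness can be superpolynomially larger than the whole SC state space. The proof uses release sequences as $\Omega(k^2)$ bits of rewritable memory. The program cannot read this memory, but the axiom for $\mathsf{sc}$ accesses checks the guesses that the program makes about it.

To show that Theorem 1.1 is tight, we sharpen the metatheorem in terms of a *weight* $\|\mathsf{MM}\|$, defined in Section 3. The weight is always $O(m^2)$. It is $O(k)$ for RC11, and $O(1)$ for RA, Strong RA, RC20 and the OCaml model.

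**Theorem 1.2.** *Let $\mathsf{MM}$ be a prefix-closed KAT model. Every program that is not robust against $\mathsf{MM}$ has a witness with at most $S\cdot 2^{O(k\|\mathsf{MM}\|)}$ events. Robustness is decidable in time $S\cdot 2^{O(k\|\mathsf{MM}\|)}\cdot N^{O(1)}$, and in nondeterministic space $O(\log S+k\|\mathsf{MM}\|)+\mathrm{polylog}(N)$.*

Since $S\ge 2^k$, shortest witnesses for RA and RC20 are polynomial in $S$, unlike those for RC11. The gap becomes doubly exponential for *parameterized* programs, which may also run any number of copies of a *template* thread.

**Theorem 1.3.** *Consider parameterized programs whose template is an explicit transition system.*

1. *Robustness against RC11 is 2EXPSPACE-complete. It is hard already for loop-free templates with seven states.*
2. *For every prefix-closed KAT model of constant size whose tests do not mention threads, robustness is in EXPSPACE. It is in PSPACE if the number of template states is bounded.*

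Next, we show that the dependence on the model in Theorem 1.2 is optimal in the worst case, for both kinds of axioms in common use.

**Theorem 1.4.** *For each $d\ge1$, there is a prefix-closed KAT model of size $m=\Theta(2^d)$, consisting of RA and one irreflexivity axiom, such that the following hold.*

1. *For every $k\ge 6$, some non-robust two-thread program of size $(km)^{O(1)}$ has only witnesses with $2^{\Omega(km^2)}$ events.*
2. *On two-thread programs of size $(km)^{O(1)}$, robustness against these models cannot be decided in nondeterministic space $o(km^2)$.*

*The same holds for RA and one acyclicity axiom, with $km\log m$ in place of $km^2$. In both cases, the bound is $\Theta(k\|\mathsf{MM}\|)$.*

Finally, the automata of [1] also serve as runtime monitors, which cannot guess. For this purpose, their size is optimal.

**Theorem 1.5.** *For the irreflexivity models of Theorem 1.4, deterministic robustness monitors need $\Omega(k^2m^2)$ bits when there are $\Theta(k)$ threads and $\Theta(k)$ locations.*

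The appendices contain all proofs not given in the main text.

## 2 Preliminaries

In this section, we recall the setting of [1].

### 2.1 Execution Graphs and Programs

**Execution graphs.** An event is a read, a write, a read-modify-write (RMW) or a fence. Its label gives its kind, thread and annotation, and its location and values when it has them. Writes and RMWs are *writing* events, and reads and RMWs are *reading* events. An execution graph $G=\langle E,\mathsf{sb},\mathsf{rf},\mathsf{mb}\rangle$ consists of a finite set of events and three relations.

- $\mathsf{sb}$ is the successor relation of a total order on each thread.
- $\mathsf{rf}$ gives each reading event one *source*, a writing event with matching location and value.
- $\mathsf{mb}$ is the successor relation of a total order on the writing events of each location.

There are no implicit initial writes. We let $\mathsf{po}=\mathsf{sb}^+$, $\mathsf{mo}=\mathsf{mb}^+$ and $\mathsf{fr}=(\mathsf{rf}^{-1};\mathsf{mo})\setminus\mathsf{id}$. The graph is *SC-consistent* if $\mathsf{po}\cup\mathsf{rf}\cup\mathsf{mo}\cup\mathsf{fr}$ is acyclic.

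**Programs.** Each thread is given as non-empty code over explicit finite domains. The code has registers, nondeterministic assignments, conditional jumps, reads, writes, fences and compare-and-swap (CAS). A CAS emits an RMW if it succeeds, and a read otherwise. A graph is an *execution* of a program if the labels of each thread are emitted by a possibly incomplete run of its code. An *SC configuration* gives each thread a local state, and each location a value or "unwritten".

A *parameterized program* is a program together with a template. Its *instances* add any number of threads that run the template. It is robust if all its instances are.

### 2.2 Memory Models

**KAT models.** KAT expressions are built from $\mathsf{sb},\mathsf{rf},\mathsf{mb}$, their inverses, and tests $[\tau]$, using $\cup$, $;$ and $^+$. A test is a Boolean combination of equalities on the components of a label. Inverses of compound expressions can be pushed to the leaves, and $^?$ and $^*$ are abbreviations. The size $|\varphi|$ counts relation symbols, tests and operators.

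A model $\mathsf{MM}$ is a finite non-empty set of axioms $\mathsf{irr}(\varphi)$ or $\mathsf{acy}(\varphi)$, stating that $\varphi$ is irreflexive or acyclic. We write $G\models\mathsf{MM}$ if $G$ satisfies all of them. As in [1], every model is required to allow all SC-consistent graphs. A *witness* is an execution $G\models\mathsf{MM}$ that is not SC-consistent, and a program is *robust* if it has no witness.

**Prefix-closedness.** An event $e$ is *maximal* if it has no outgoing $\mathsf{sb}$- or $\mathsf{rf}$-edge. The graph $G\setminus e$ restricts $\mathsf{po}$, $\mathsf{rf}$ and $\mathsf{mo}$ to the other events. A model is *prefix-closed* if each non-empty consistent $G$ has a maximal $e$ for which $G\setminus e$ is consistent. This holds whenever the model forbids $(\mathsf{po}\cup\mathsf{rf})$-cycles and uses $\mathsf{mb}$ only inside $\mathsf{mo}$ [1, App. B].

**RA.** Let $\mathsf{porf}=(\mathsf{po}\cup\mathsf{rf})^+$. RA requires the irreflexivity of the four relations
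$$\mathsf{porf},\qquad \mathsf{mo};\mathsf{porf},\qquad \mathsf{mo};\mathsf{porf};\mathsf{rf}^{-1},\qquad \mathsf{mo};\mathsf{mo};\mathsf{rf}^{-1}.$$

**RC11.** We use the formulation of [1, App. B], which has single-event RMWs and no non-atomics. The tests $[\mathsf{Rel}]$ and $[\mathsf{Acq}]$ select the modes that are at least release and at least acquire; both include $\mathsf{sc}$. The test $[\mathsf F]$ selects fences, and $[x]$ selects the events on location $x$. Let $\varphi|_{\mathsf{loc}}=\bigcup_x[x];\varphi;[x]$ and $\mathsf{po}_{\ne}=[\mathsf F];\mathsf{po}\cup\bigcup_x[x];\mathsf{po};[\neg x]$, and define

$$
\begin{aligned}
\mathsf{rs}&=[\mathsf W\cup\mathsf{RMW}];\mathsf{po}|_{\mathsf{loc}}^?;[\mathsf W\cup\mathsf{RMW}];(\mathsf{rf};[\mathsf{RMW}])^*\\
\mathsf{sw}&=[\mathsf{Rel}];([\mathsf F];\mathsf{po})^?;\mathsf{rs};\mathsf{rf};(\mathsf{po};[\mathsf F])^?;[\mathsf{Acq}]\\
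\mathsf{hb}&=(\mathsf{po}\cup\mathsf{sw})^+\qquad\qquad \mathsf{eco}=(\mathsf{rf}\cup\mathsf{mo}\cup\mathsf{fr})^+\\
\mathsf{scb}&=\mathsf{po}\cup(\mathsf{po}_{\ne};\mathsf{hb};\mathsf{po}_{\ne})\cup\mathsf{hb}|_{\mathsf{loc}}\cup\mathsf{mo}\cup\mathsf{fr}\\
\mathsf{psc}&=([\mathsf{sc}]\cup[\mathsf F_{\mathsf{sc}}];\mathsf{hb}^?);\mathsf{scb};([\mathsf{sc}]\cup\mathsf{hb}^?;[\mathsf F_{\mathsf{sc}}])\ \cup\ [\mathsf F_{\mathsf{sc}}];(\mathsf{hb}\cup\mathsf{hb};\mathsf{eco};\mathsf{hb});[\mathsf F_{\mathsf{sc}}].
\end{aligned}
$$

The axioms are *coherence* $\mathsf{irr}(\mathsf{hb};\mathsf{eco}^?\cup\mathsf{eco})$, *atomicity* $\mathsf{irr}(\mathsf{mo};\mathsf{mo};\mathsf{rf}^{-1})$, $\mathsf{acy}(\mathsf{po}\cup\mathsf{rf})$ and $\mathsf{acy}(\mathsf{psc})$. Here, $\mathsf{fr}$ can be replaced by a KAT expression of constant size without changing the consistent graphs [1, App. B]. In graphs without fences, $\mathsf{psc}=[\mathsf{sc}];\mathsf{scb};[\mathsf{sc}]$.

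## 3 Certifying Consistency with Tags

In this section, we obtain our upper bounds. The algorithm of [1] records the walks between all pairs among $O(k)$ events. We show that only the walks through one event matter, and that these have a short certificate.

**Borderline graphs.** A pair $(G,e)$ is *borderline* if $e$ is maximal in $G$ and $G\setminus e$ is SC-consistent. Against a prefix-closed model, every non-robust program has a borderline witness [1]. Indeed, take a witness with the fewest events, and let $e$ be the event given by prefix-closedness.

**Weights.** An *escape* of $\varphi$ is an occurrence of $\mathsf{sb}^{-1}$, $\mathsf{rf}^{-1}$, $\mathsf{mb}$ or $\mathsf{mb}^{-1}$. These are the only symbols along which a walk can leave a maximal event. If $\varphi$ has $r$ escapes, we let
$$\|\mathsf{irr}(\varphi)\|=|\varphi|\cdot(r+1)\qquad\text{and}\qquad\|\mathsf{acy}(\varphi)\|=|\varphi|\cdot\log_2(r+2).$$
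The weight $\|\mathsf{MM}\|$ is the sum of the weights of the axioms.

RC11 has size linear in the number of locations. It has $O(1)$ escapes, since no escape occurs inside a union over locations. So, its weight is also linear in the number of locations. The definitions of RA, Strong RA, RC20 and the OCaml model in [1, App. B] have constant size. The tests of these five models do not mention threads.

**Tags.** We certify consistency by giving each event a *tag*. A condition on tags is *local* if it concerns the label and tag of one event, the tag of $e$, or the two tags at the ends of one $\mathsf{sb}$-, $\mathsf{rf}$- or $\mathsf{mb}$-edge.

**Lemma 3.1.** *For every KAT model $\mathsf{MM}$, there are local conditions on tags of $O(\|\mathsf{MM}\|)$ bits such that, for every borderline $(G,e)$, we have $G\models\mathsf{MM}$ iff some tagging of $G$ meets the conditions.*

Local conditions can be checked while the program runs under SC, by remembering one tag per thread and per location.

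**Lemma 3.2.** *For every program, KAT model $\mathsf{MM}$ and label, there is a nondeterministic search whose accepting runs generate exactly the borderline witnesses $(G,e)$ in which $e$ has that label. Each step generates at most one event. A state consists of an SC configuration, $O(\|\mathsf{MM}\|)$ bits for each thread and each location, and $O(\|\mathsf{MM}\|)$ further bits. A step of one thread does not access the bits of another.*

Theorem 1.2 follows by exploring this search. The upper bounds of Theorem 1.3 follow by counting how many copies of the template are in each local state of the search.

## 4 Row Machines

In this section, we introduce the machines behind our lower bounds. They store data that they can only guess at, and a wrong guess invalidates the run.

**Boolean machines.** A *Boolean machine* has a nondeterministic finite control and $B$ bits, initially $0$. A transition either sets a given bit to a given value, or requires it to have that value. The machine *accepts* if it can reach its final state. We use three standard facts.

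- **(F1)** For each $B$, some Boolean machine of size $O(B)$ accepts, but only after counting through all $2^B$ values of its bits.
- **(F2)** A nondeterministic Turing machine with $O(B)$ bits of work tape, on a given input of length $n$, is a Boolean machine with $O(B)$ bits and size $(nB)^{O(1)}$. The control holds the state and the head positions.
- **(F3)** For space-constructible $f(n)\ge\log n$, the class $\mathrm{NSPACE}(f)$ is closed under complement [10]. By diagonalization, it contains a language that no nondeterministic machine accepts in space $o(f)$.

By closure under complement, our space bounds apply equally to robustness and non-robustness.

**Bag machines.** A *bag machine* is a Boolean machine that also has a multiset of $h$-bit words, initially empty. The operation $\mathtt{save}$ adds a copy of the first $h$ bits to this bag. The operation $\mathtt{load}$ removes some word from the bag and writes it to the first $h$ bits.

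**Lemma 4.1.** *Acceptance of bag machines with $B=4h$, where $h$ is in unary, is 2EXPSPACE-hard.*

**Row machines.** Fix rows $0,\dots,\rho$, a set $C$ of *cells* and a *width* $\omega$. Each row holds a set of pairs $\langle p,a\rangle\in C\times\{0,1\}^\omega$, and there is a bag of such sets. All are initially empty. A *row machine* is a finite automaton whose transitions carry the following operations.

- $\mathtt{clear}(j)$ empties row $j$.
- $\mathtt{put}(j,p,a)$ adds $\langle p,a\rangle$ to row $j$.
- $\mathtt{ask}(j,p,a)$ has no effect. It is a *lie* if row $j$ contains $\langle p,a'\rangle$ for some $a'\ne a$.
- $\mathtt{save}$ adds a copy of row $1$ to the bag.
- $\mathtt{load}$ removes some set from the bag and adds its elements to row $1$.

A run is *honest* if it contains no lie. The machine *accepts* if some honest run reaches its final state.

**Lemma 4.2.** *Let $M$ be a Boolean machine, or a bag machine with $h=|C|\omega$, that has at most $\rho|C|\omega$ bits. There is a row machine $R$ that accepts iff $M$ does, and whose honest accepting runs are no shorter than the shortest accepting run of $M$. Its size is polynomial in $|M|$, $\rho$, $|C|$ and $2^\omega$, and it is constructible in space logarithmic in that size. It uses the bag only if $M$ does.*

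## 5 The Hardness of RC11

In this section, we prove Theorem 1.1 and the lower bound of Theorem 1.3. Both follow from one simulation.

**Lemma 5.1.** *Let $R$ be a row machine with rows $0,\dots,\rho$ and $h$ cells of width $1$. One can construct in logarithmic space a program with $6h+2$ threads, $2h+\rho+4$ locations and $O(1)$ registers per thread, and a loop-free template with seven states, such that $R$ accepts iff some instance is not robust against RC11. Every witness is at least as long as some honest accepting run of $R$. If $R$ does not use the bag, the template can be omitted.*

### 5.1 The Program

We call the $2h$ pairs $i=\langle p,a\rangle$ *colors*. The locations are a lock $\ell$, two locations $y$ and $y'$, a location $x_i$ for each color, and a location $z_j$ for each row. All locations except $\ell$ only ever hold $0$. We write $\mathtt w(x)$ for a write of $0$, $\mathtt r(x)$ for a read, and $\mathtt{rmw}(x)$ for $\mathsf{CAS}(x,0,0)$. A thread halts if one of its CAS instructions fails.

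**Workers.** All threads but one are *workers*, which execute the following *jobs* on request.

| Job | Worker | Body |
|---|---|---|
| $\mathit{start}$ | probe | $w\colon\mathtt w_{\mathsf{sc}}(y)$, then $r_i\colon\mathtt r_{\mathsf{sc}}(x_i)$ for every $i$ |
| $\mathit{seed}(i)$ | seeder $i$ | $s_i\colon\mathtt{rmw}_{\mathsf{sc}}(x_i)$ |
| $\mathit{dip}(i)$ | painter $i$ | $\mathtt{rmw}_{\mathsf{acq}}(x_i)$ |
| $\mathit{paint}(i,j)$ | painter $i$ | $\mathtt{rmw}_{\mathsf{rel}}(z_j)$ |
| $\mathit{check}(i,j)$ | checker $i$ | $\mathtt{rmw}_{\mathsf{acq}}(z_j)$ |
| $\mathit{report}(i)$ | checker $i$ | $b_i\colon\mathtt r_{\mathsf{sc}}(x_i)$, then $b_i'\colon\mathtt r_{\mathsf{sc}}(y')$ |
| $\mathit{save}$ | a carrier | $\mathtt{rmw}_{\mathsf{acq}}(z_1)$ |
| $\mathit{load}$ | a carrier | $\mathtt{rmw}_{\mathsf{rel}}(z_1)$ |

The lock takes the values $0$, $\mathit{done}$, and one value per job. A worker executes a job $\gamma$ as
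$$\mathsf{CAS}_{\mathsf{acq}}(\ell,\gamma,0);\quad\text{body of }\gamma;\quad\mathsf{CAS}_{\mathsf{rlx}}(\ell,0,\mathit{done}).$$

The carriers are the copies of the template. A carrier executes $\mathit{save}$, then $\mathit{load}$, and terminates. This takes six events and seven states, with every failed CAS leading to the last state. Every other worker repeatedly picks one of its jobs nondeterministically and executes it.

**The controller.** The remaining thread *calls* a job $\gamma$ by executing
$$\mathsf{CAS}_{\mathsf{rel}}(\ell,0,\gamma);\quad\mathsf{CAS}_{\mathsf{rlx}}(\ell,\mathit{done},0).$$
It runs in four phases.

1. It executes $\mathtt w_{\mathsf{rlx}}$ on every location, starting with $\ell$.
2. It calls $\mathit{start}$. For each color $i$, it then calls $\mathit{seed}(i)$ and $\mathit{dip}(i)$, and executes $\mathtt w_{\mathsf{rlx}}(x_i)$.
3. It follows a path of $R$, translating the operations as follows.
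   - $\mathtt{clear}(j)$ becomes $\mathtt w_{\mathsf{rlx}}(z_j)$.
   - $\mathtt{put}(j,p,a)$ calls $\mathit{paint}(\langle p,a\rangle,j)$.
   - $\mathtt{ask}(j,p,a)$ calls $\mathit{check}(\langle p,1-a\rangle,j)$.
   - $\mathtt{save}$ and $\mathtt{load}$ call the jobs of the same name.
4. In the final state of $R$, it calls $\mathit{report}(i)$ for every $i$. It then executes $w'\colon\mathtt w_{\mathsf{sc}}(y')$ and $e\colon\mathtt r_{\mathsf{sc}}(y)$.

**Intuition.** The lock serializes the execution, and the only weak behavior left is that $e$ misses $w$. Say that an event *has color* $i$ if it is $\mathsf{hb}$-after $s_i$. A release RMW on $z_j$ deposits the colors of its thread, an acquire RMW collects all deposited colors, and a write of the controller erases them. Workers hand the lock back with a relaxed access, so colors never reach the controller. Hence, $b_i$ has color $i$ exactly when checker $i$ has served a lie. In that case, RC11 forbids $e$ from missing $w$, because of the $\mathsf{psc}$-cycle

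$$w\xrightarrow{\mathsf{po}}r_i\xrightarrow{\mathsf{fr}}s_i\xrightarrow{\mathsf{hb}|_{\mathsf{loc}}}b_i\xrightarrow{\mathsf{po}}b_i'\xrightarrow{\mathsf{fr}}w'\xrightarrow{\mathsf{po}}e\xrightarrow{\mathsf{fr}}w.\tag{1}$$

Checker $i$ may collect all other colors without harm, as $b_i$ is on a different location from their seeds. So, it can be reused for an unbounded number of checks.

### 5.2 The Complexity of Robustness against RC11

*Proof of Theorem 1.1.* Apply Lemmas 4.2 and 5.1 with $h=\rho$ to Boolean machines with $h^2$ bits and size polynomial in $h$. The resulting programs have $k=9h+6$ and $N=k^{O(1)}$. Each thread has $k^{O(1)}$ local states and there are $k^{O(1)}$ values, so $S=2^{O(k\log k)}$. The machine of (F1) gives the bound on witnesses.

By (F2), every language in $\mathrm{NSPACE}(n^2)$ reduces in logarithmic space to non-robustness of such programs, with $k=\Theta(n)$. An algorithm using space $o(k^2)$ would thus contradict (F3). ∎

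Likewise, Lemmas 4.1, 4.2 and 5.1, with $\rho=4$, give the hardness part of Theorem 1.3.

## 6 The Hardness of KAT Models

In this section, we construct the models of Theorems 1.4 and 1.5. Each row is again one location, but its contents are now spelled out by annotations.

**Blocks.** Fix $d\ge1$. We annotate RMWs with $0$, $1$, $\mathsf P$ or $\mathsf A$. For $u,v\in\{0,1\}^d$, the *block* $\mathsf P\langle u,v\rangle$ consists of $2d+1$ consecutive RMWs on one location. Their annotations spell the reverse of $u$, then $\mathsf P$, then $v$. The middle event $f$ is the *marker* of the block, and we write $\mathit{left}(f)=u$ and $\mathit{right}(f)=v$. Blocks $\mathsf A\langle u,v\rangle$ are analogous.

**Comparing blocks.** For an expression $\theta$, let $\mathrm{Eq}_0(\theta)=\theta$ and $\mathrm{Lt}_1(\theta)=\mathsf{rf};[0];\theta;[1];\mathsf{rf}$, and define

$$
\begin{aligned}
\mathrm{Eq}_{i+1}(\theta)&=\textstyle\bigcup_{b\in\{0,1\}}\mathsf{rf};[b];\mathrm{Eq}_i(\theta);[b];\mathsf{rf},\\
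\mathrm{Lt}_{i+1}(\theta)&=(\mathsf{rf};[0];\mathsf{rf}^{\,i};\theta;\mathsf{rf}^{\,i};[1];\mathsf{rf})\ \cup\ \textstyle\bigcup_{b\in\{0,1\}}\mathsf{rf};[b];\mathrm{Lt}_i(\theta);[b];\mathsf{rf}.
\end{aligned}
$$

For fixed $\theta$, both $\mathrm{Eq}_d(\theta)$ and $\mathrm{Lt}_d(\theta)$ have size $\Theta(2^d)$.

In our graphs, $\mathsf{rf}$ forms disjoint paths on the locations that carry blocks. Then $\mathrm{Eq}_d(\theta)$ relates markers $f$ and $g$ iff $\mathit{right}(f)=\mathit{left}(g)$ and $\theta$ relates the last event of the block of $f$ to the first event of the block of $g$. The same holds for $\mathrm{Lt}_d(\theta)$, with the lexicographic order $<$ in place of equality.

**The models.** Let $\mathsf{fr}_{\mathsf R}=[\mathsf R];\mathsf{rf}^{-1};\mathsf{mo}$, where $[\mathsf R]$ selects reads, and let $\mathsf{back}=\mathsf{po};\mathsf{fr}_{\mathsf R};\mathsf{po};\mathsf{fr}_{\mathsf R};\mathsf{po}$. Define
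$$\varphi_d=[\mathsf P];\mathrm{Eq}_d(\mathsf{rf}^+);[\mathsf A];\mathrm{Eq}_d(\mathsf{back}),\qquad\psi_d=[\mathsf P];\mathrm{Eq}_d(\mathsf{rf}^+);[\mathsf A];\mathrm{Lt}_d(\mathsf{back});[\mathsf P].$$

The model $\mathsf{Irr}_d$ is RA with $\mathsf{irr}(\varphi_d)$, and $\mathsf{Acy}_d$ is RA with $\mathsf{acy}(\psi_d)$. Both expressions are contained in $(\mathsf{po}\cup\mathsf{rf}\cup\mathsf{fr})^+$, so both models allow all SC-consistent graphs. They are prefix-closed by the criterion of Section 2.2. They have size $m=\Theta(2^d)$, and weights $\Theta(m^2)$ and $\Theta(m\log m)$, respectively.

**Lemma 6.1.** *Let $R$ be a row machine with rows $0,\dots,\rho$ that does not use the bag. If $R$ has $2^{2d-1}$ cells of width $1$, one can construct in logarithmic space a two-thread program with $\rho+3$ locations that is not robust against $\mathsf{Irr}_d$ iff $R$ accepts. If $R$ has $2^{d-1}$ cells of width $d$, the same holds for $\mathsf{Acy}_d$. In both cases, every witness is at least as long as some honest accepting run of $R$.*

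*Proof of Theorem 1.4.* Let $\rho=k-5$. By Lemmas 4.2 and 6.1, these programs simulate Boolean machines with $\rho\,2^{2d-1}=\Theta(km^2)$ bits under $\mathsf{Irr}_d$, and with $\rho\,d\,2^{d-1}=\Theta(km\log m)$ bits under $\mathsf{Acy}_d$. Their size is polynomial in $k$, $m$ and the size of the machine. The first claim follows from (F1). The second follows from (F2) and (F3), as for Theorem 1.1. It holds along every curve $k=\Theta(n^\alpha)$, $m=\Theta(n^\beta)$ with integers $\alpha,\beta\ge0$ that are not both zero. ∎

**Monitors.** A *deterministic robustness monitor* reads the labels of an SC interleaving in one pass, followed by the label of one more read $e$. It reports whether letting $e$ read from the last-but-one writing event on its location gives a graph that the model allows and SC does not.

The automata of [1, Sec. 5.3] yield such a monitor with $O(k^2m^2)$ bits. It keeps track of the last event of each thread and the last two writing events of each location. For Theorem 1.5, we use that a monitor does not know in advance which location $e$ will access. This costs it another factor of $k$ (Appendix D).

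## 7 Related Work

Here we place our results and techniques in the wider literature.

**Instrumentation for robustness.** Borderline executions go back to Burckhardt and Musuvathi [5]. For TSO, robustness reduces to SC reachability with linear overhead [4]. The instrumentation for RA [14] keeps Boolean matrices indexed by threads and locations, and thus uses quadratically many bits. It was extended to RC20 in [17], and adapted to dynamic analysis in [16]. The use of KAT for memory models is due to Kater [12]. To our knowledge, no earlier lower bound separates robustness against RC11 from robustness against RC20.

**Parameterized programs and lower bounds.** Parameterized robustness is decidable and EXPSPACE-hard for TSO [4], and decidable for further store-atomic models [7]. Our upper bounds use the same counting abstraction [8]. Robustness of RDMA programs is EXPSPACE-complete, with pending remote operations acting as counters [2]. Storing data in the views of threads is a known idea from hardness proofs for reachability under RA, e.g., [9]. There, weak behaviors help to read the data back. A lower bound for robustness cannot use them, since any weak behavior is already a witness.

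**Certificates for automata.** Our tags adapt two classical ideas: Vardi's closed sets for complementing two-way automata [20], and the odd rankings of Kupferman and Vardi [13]. The factor $m^2$ for irreflexivity parallels the quadratic cost of cyclic shifts of nondeterministic automata [11].

## 8 Conclusion

The overhead $k^2m^2$ of the robustness metatheorem can be lowered to $km^2$, and in general no further. For deterministic monitors, it cannot be lowered at all. The common PSPACE bound also hides a real difference between RC11 and RC20, which grows to 2EXPSPACE versus PSPACE with replicated constant-size threads.

Our lower bounds rely on RMWs, and those for RC11 let both threads and locations grow. We leave open the exact cost of RC11 without RMWs, and with a fixed number of threads.

## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

We treat each axiom separately and concatenate the tags. Let $\varphi$ be the expression of the axiom, with $r$ escapes.

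The standard construction [1, App. A.2] gives an automaton for $\varphi$ with a set $Q$ of $O(|\varphi|)$ states, an initial state $q_0$ and a single accepting state $q_1\ne q_0$. It has one transition for each occurrence of a relation symbol, and its other transitions carry tests. For an acyclicity axiom, we add a *reset* transition from $q_1$ to $q_0$, carrying the trivial test.

Let $H$ be the product graph on $E\times Q$. A transition from $q$ to $q'$ gives an edge from $(f,q)$ to $(g,q')$ whenever its symbol or test relates $f$ to $g$ in $G$. The axiom fails iff $H$ contains a *violation*. For irreflexivity, this is a walk from some $(f,q_0)$ to $(f,q_1)$. For acyclicity, it is a closed walk through a reset edge.

**Pivots.** A *pivot* is a node $(e,p)$ such that the transition of some escape starts at $p$. There are at most $r$ pivots. We claim that every violation visits a pivot.

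A violation cannot avoid $e$. Otherwise, it uses only edges of $G\setminus e$, which is SC-consistent and so satisfies the axiom.

A violation cannot stay at $e$ either. As $e$ has no self-loop, it would consist of tests only. Then every graph containing the label of $e$ would violate the axiom. But some such graph is SC-consistent: take $e$ alone, preceded in its thread by a write for it to read if needed.

So, the violation visits both $e$ and another event. As it starts and ends at the same event, some step leads from $e$ to another event. Since $e$ is maximal, this step is an escape, which proves the claim.

**Irreflexivity.** For each pivot $(e,p)$, the tag of $f$ contains two sets $A_p(f),B_p(f)\subseteq Q$. We view $A_p$ and $B_p$ as sets of nodes of $H$, and impose the following conditions.

1. Both sets contain $(e,p)$.
2. $A_p$ is closed under successors, and $B_p$ is closed under predecessors.
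3. No event $f$ has both $q_0\in B_p(f)$ and $q_1\in A_p(f)$.

If a violation at $f$ visits $(e,p)$, then conditions 1 and 2 force condition 3 to fail at $f$. If there is no violation, let $A_p$ be the nodes reachable from $(e,p)$, and $B_p$ the nodes that reach it. All conditions then hold. The tag has at most $2r|Q|$ bits.

**Acyclicity.** The tag of $f$ gives each node $(f,q)$ a rank in $\{0,\dots,2r\}$. We impose the following conditions.

1. Pivots have odd ranks.
2. Ranks do not decrease along edges.
3. No reset edge joins two nodes of the same odd rank.

A closed walk through a pivot has a constant odd rank, so it contains no reset edge. Hence, the conditions exclude violations.

Conversely, suppose there is no violation. Then no reset edge lies inside a strongly connected component of $H$. Order the components topologically. Give those that contain pivots the ranks $1,3,5,\dots$ in this order. Give every other component twice the number of pivot components before it. Each odd rank belongs to a single component, so all conditions hold. The tag has $O(|Q|\log(r+2))$ bits.

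In both cases the conditions are local, as every edge of $H$ comes from a test at one event or from one edge of $G$. ∎

### A.2 Proof of Lemma 3.2

Let $x$ be the location of $e$, if it has one.

**Generating the graph.** The search guesses and checks the tag of $e$. It then runs the program under SC, generating $G\setminus e$. It stores the tag of the last event of each thread, and of the last writing event on each location. For each new event, it guesses a tag and checks the conditions on the event and on its incoming edges. It also performs the following steps, once each.

- If $e$ is reading, it declares a just-generated writing event on $x$ to be the source of $e$. It checks the value and the $\mathsf{rf}$-edge.
- If $e$ is writing, it *places* $e$ at the current end of the $\mathsf{mb}$-order of $x$, and checks the incoming $\mathsf{mb}$-edge, if any. The $\mathsf{mb}$-edge into the next writing event on $x$ is then checked against the tag of $e$.
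- At the end, it checks that the thread of $e$ can emit the label of $e$, and checks the $\mathsf{sb}$-edge into $e$, if any.

SC-consistent graphs are exactly the graphs of interleavings. So, by Lemma 3.1, this generates exactly the borderline executions $(G,e)$ with the given label and $G\models\mathsf{MM}$.

**Detecting an SC-cycle.** Write $\to$ for $\mathsf{po}\cup\mathsf{rf}\cup\mathsf{mo}\cup\mathsf{fr}$ in $G$. Call two generated events *dependent* if they share a thread, or share a location and one of them is writing. Every $\to$-edge between generated events goes forward in the run and joins dependent events. Conversely, the earlier of two dependent events reaches the later one by a $\to$-path.

The search *marks* a generated event $f$ if $e\to f$, or if $f$ is dependent on an earlier marked event. The marked events are thus the generated events reachable from $e$. Every cycle passes through $e$, so $G$ is not SC-consistent iff some marked $f$ has $f\to e$. The search accepts only in this case.

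Marking takes one bit per thread and two bits per location. The edges at $e$ are recognized when $f$ is generated, with $O(1)$ further bits, as follows.

- We have $e\to f$ iff $f$ is a writing event on $x$ generated after the source of $e$ or after the placement of $e$.
- We have $f\to e$ iff $f$ is in the thread of $e$, or $f$ is the source of $e$, or $e$ is writing and $f$ either is or reads from a writing event on $x$ generated before the placement. ∎

### A.3 Proof of Theorem 1.2

For each of the $N^{O(1)}$ labels, the search of Lemma 3.2 has $S\cdot2^{O(k\|\mathsf{MM}\|)}$ states. A shortest accepting run repeats no state, which bounds the size of a witness. The successors of a state can be listed in time $2^{O(\|\mathsf{MM}\|)}N^{O(1)}$, which gives the time bound.

A nondeterministic algorithm stores only the label and the current state. It reads the transitions of the program and of the automata off the input, in space $\mathrm{polylog}(N)$. Here, as in [1], operators on values are evaluated by table lookup. ∎

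### A.4 The Upper Bounds of Theorem 1.3

We use Rackoff's bound [18, 19]. Consider a vector addition system with $n\ge2$ control states, $D$ counters and updates in $\{-1,0,1\}$. Every control state reachable from the initial configuration is reachable by a run of length $n^{2^{O(D\log D)}}$.

Let the template have $c$ states. As tests do not mention threads, the search of Lemma 3.2 treats all copies alike. It only needs to know a copy's template state, last tag and marking bit, and whether it is the thread of $e$. We use one counter for each such combination, so $D=c\cdot2^{O(\|\mathsf{MM}\|)}$.

A step of a copy decrements one counter and then increments one. New copies may be created at any time, and a control bit ensures that exactly one thread is designated for $e$. The rest of the search state, with the label of $e$, forms the control state, so $\log n=N^{O(1)}$. Some instance is not robust iff an accepting control state is reachable.

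By guessing a run with binary counters, and by Savitch's theorem, this is decidable in space $2^{O(D\log D)}N^{O(1)}$. For RC11, $D=2^{O(N)}$, which gives 2EXPSPACE. For a model of constant size, $D=O(c)$, which gives EXPSPACE, and PSPACE if $c$ is bounded. ∎

## B Proofs of Section 4

*Proof of Lemma 4.1.* A *transducer-defined Petri net* has the words of $\Sigma^l$ as its places. Three finite automata, over $\Sigma^2$, $\Sigma^3$ and $\Sigma^3$, read tuples of places letter by letter. They accept the tuples for which the net has a transition that moves a token, forks one token into two, or joins two tokens into one, respectively. The input also contains two places, written out in full. Deciding whether a single token on the first can lead to a marking with a token on the second is 2EXPSPACE-complete [3].

Let $h$ be the number of bits of a place. The bag machine represents the marking by its bag, and starts by saving the initial place. To fire a transition, it loads the one or two input places and guesses the output places, keeping all of them in its other $3h$ bits. It runs the corresponding automaton on this tuple, and saves the outputs if the automaton accepts. It may enter its final state upon loading the target place. This machine has polynomial size. ∎

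*Proof of Lemma 4.2.* We distribute the bits of $M$ over the cells of rows $1,\dots,\rho$, with the first $|C|\omega$ bits in row $1$. In an honest run, between two simulated steps, each of these rows holds exactly one pair per cell, giving its current bits. The machine $R$ establishes this by putting zeros in all these cells.

To *copy* row $j$ to row $j'$, it executes $\mathtt{clear}(j')$. For each cell $p$ in turn, it then guesses $a$ and executes $\mathtt{ask}(j,p,a)$ and $\mathtt{put}(j',p,a)$. This is honest iff every guess is right.

To simulate a transition on a bit of row $j$, it copies row $j$ to row $0$ and back. On the way back, it tests the relevant bit in its guess, or changes that bit before the $\mathtt{put}$. It simulates $\mathtt{save}$ by $\mathtt{save}$, and $\mathtt{load}$ by $\mathtt{clear}(1)$ followed by $\mathtt{load}$.

So, honest runs maintain the invariant and correspond to runs of $M$, with at least one operation per step. The control of $R$ stores a transition of $M$, a row, a cell, a guess and $O(1)$ further bits. ∎

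## C Proofs of Section 5

We prove Lemma 5.1 in two steps. The first determines the shape of all consistent executions.

**Lemma C.1.** *Let $G$ be an RC11-consistent execution of any instance. Let $\prec$ be the restriction of $(\mathsf{po}\cup\mathsf{rf})^+$ to the events other than failed CASes.*

1. *The order $\prec$ is total. Along it, the controller runs its code, and each call is served by exactly one execution of the called job. Only the last call may be unfinished, and no other jobs are executed.*
2. *We have $\mathsf{mo}\subseteq{\prec}$. Every reading event, other than $e$ and failed CASes, reads from the $\prec$-last earlier writing event on its location.*
3. *$G$ is SC-consistent, unless it contains $e$ and $e$ reads from the controller's write to $y$.*

*Proof.* By coherence and atomicity, every RMW reads from its $\mathsf{mb}$-predecessor.

*Claim 1.* The lock has only one write, so its writing events form a single $\mathsf{rf}$-chain that starts at this write. Call such an event an *entry* if it writes $0$, and an *exit* otherwise. By their values, entries and exits alternate along the chain. They also alternate within each thread, starting with an entry. The chain agrees with $\mathsf{po}$, as $\mathsf{po}\cup\mathsf{rf}$ is acyclic.

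By induction along the chain, each exit belongs to the thread of the entry just before it, since all earlier entries are already matched with exits. Every event on another location follows an entry of its thread and precedes the matching exit, if there is one. So, $\prec$ is total.

An exit of the controller that writes $\gamma$ can only be followed by an entry for the job $\gamma$. The exit of that job writes $\mathit{done}$, and can only be followed by an entry of the controller. This proves the claim.

*Claim 2.* We have shown this for $\ell$. The entry of every job is an acquire that reads from a release of the controller. Hence,
$$g\prec f\text{ and }g\text{ belongs to the controller}\quad\Longrightarrow\quad g\xrightarrow{\mathsf{hb}}f.\tag{2}$$
On $y$, the controller's write is thus $\mathsf{hb}$-before $w$, and so $\mathsf{mo}$-before it.

Consider any other location. All its writes belong to the controller, so $\mathsf{mo}$ orders them as $\prec$ does. Let $f$ be a reading event on this location, and $g$ the $\prec$-last write on it before $f$, which exists by phase 1. Following $\mathsf{rf}$ backwards from $f$ through RMWs leads to a write $g'\prec f$.

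Suppose that $g'\ne g$. Then $g'$ is $\mathsf{mo}$-before $g$. The chain of RMWs that starts at $g'$ is contiguous in $\mathsf{mo}$, so the source of $f$ is also $\mathsf{mo}$-before $g$. With (2), we get $g\xrightarrow{\mathsf{hb}}f\xrightarrow{\mathsf{fr}}g$, contradicting coherence. So, $g'=g$.

Therefore, the RMWs that lie $\prec$-between $g$ and the next write are exactly those of the $\mathsf{rf}$-chain from $g$. As $\mathsf{rf}$ follows $\prec$, we obtain $\mathsf{mo}\subseteq{\prec}$, and the claim for RMWs. The remaining reading events are $r_i$, $b_i$ and $b_i'$. By claim 1, none of them has an RMW on its location between the corresponding $g$ and itself. So, each reads from $g$.

*Claim 3.* A CAS can only fail on $\ell$. A CAS that attempts an exit cannot fail. If it did, the preceding entry of its thread would be last in the chain, and coherence would force it to read $0$ from that entry.

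So, a failed CAS is the last event of its thread, and its $\mathsf{sb}$-predecessor, if any, is an exit. By coherence, it reads from that exit or from a later event of the chain. Insert each failed CAS into $\prec$ directly after its source. If $e$ is absent or reads from $w$, the resulting total order contains $\mathsf{po}$, $\mathsf{rf}$, $\mathsf{mo}$ and $\mathsf{fr}$. ∎

Call an execution *complete* if it satisfies claims 1 and 2, contains $e$, and $e$ reads from the controller's write. A complete execution is not SC-consistent, as $w\prec e\xrightarrow{\mathsf{fr}}w$.

A complete execution determines a run of $R$ to its final state. The run follows the path of the controller, and each $\mathtt{load}$ removes the set saved by the carrier that serves it. Conversely, every run of $R$ to its final state arises from a complete execution without failed CASes. To obtain it, run the program under SC with one carrier per $\mathtt{save}$, and change the source of $e$.

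**Lemma C.2.** *Let $G$ be a complete execution. If its run contains a lie, then $G$ is not RC11-consistent. If its run is honest and $G$ has no failed CAS, then $G$ is RC11-consistent.*

*Proof.* We first determine the colors of the events, ignoring failed CASes, which have no $\mathsf{hb}$-successors.

The release events of workers are $w$, the $s_i$, and the bodies of $\mathit{paint}$ and $\mathit{load}$. No event reads from $w$. The reads $r_i$ and $b_i$ read from relaxed writes of the controller. So, the $\mathsf{sw}$-edges that start at workers are of three kinds.

- An edge from $s_i$ to the body of $\mathit{dip}(i)$.
- An edge from a $\mathit{paint}$ or $\mathit{load}$ on $z_j$ to each later $\mathit{check}$ or $\mathit{save}$ on $z_j$, with no $\mathtt{clear}(j)$ in between.
- An edge that uses the $\mathsf{po}|_{\mathsf{loc}}$ step of $\mathsf{rs}$. This step joins two release RMWs of a painter, so the edge is a $\mathsf{po}$-edge followed by an edge of the second kind.

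Thus, the controller has no color, and every $\mathit{paint}(i,j)$ has exactly the color $i$. The probe and the checkers pass nothing to other threads.

By induction along $\prec$, each $\mathit{check}$ or $\mathit{save}$ on $z_j$ receives through $\mathsf{sw}$ exactly the colors currently in row $j$, and each $\mathit{load}$ has exactly the colors that its carrier saved. Hence, $s_i\xrightarrow{\mathsf{hb}}b_i$ iff some $\mathit{check}(i,j)$ occurs while row $j$ contains $i$. This happens for some $i$ iff the run contains a lie. In that case, (1) is a $\mathsf{psc}$-cycle.

Now suppose that the run is honest and no CAS fails. All edges of $\mathsf{po}$, $\mathsf{rf}$, $\mathsf{mo}$ and $\mathsf{fr}$ follow $\prec$, except for $e\xrightarrow{\mathsf{fr}}w$. Atomicity and the acyclicity of $\mathsf{po}\cup\mathsf{rf}$ hold, and $\mathsf{hb}\subseteq{\prec}$. The only $\mathsf{eco}$-edge against $\prec$ is $(e,w)$. All $\mathsf{hb}$-successors of $w$ are in the probe, so coherence holds.

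A $\mathsf{psc}$-cycle must also use the edge $(e,w)$. It must therefore leave the set $X$ consisting of $w$ and all $r_i$ and $s_i$. We show that no $\mathsf{psc}$-edge leaves $X$.

- The $\mathsf{hb}$-successors of $w$ and $r_i$ are in the probe, whose $\mathsf{sc}$ events are in $X$. The only $\mathsf{sc}$ events among their $\mathsf{mo}$- and $\mathsf{fr}$-successors are the $s_i$.
- The only $\mathsf{po}$-successor of $s_i$ is a relaxed exit, which has no $\mathsf{hb}$-successor. So, neither $\mathsf{po}$ nor $\mathsf{po}_{\ne};\mathsf{hb};\mathsf{po}_{\ne}$ leads from $s_i$ to an $\mathsf{sc}$ event.
- No $\mathsf{mo}$- or $\mathsf{fr}$-successor of $s_i$ has mode $\mathsf{sc}$.
- The other $\mathsf{sc}$ events on $x_i$ are $r_i$ and $b_i$. Neither is $\mathsf{hb}$-after $s_i$, as $r_i\prec s_i$ and the run is honest.

So, $\mathsf{psc}$ is acyclic. ∎

*Proof of Lemma 5.1.* By Lemma C.1, every witness is complete, and by Lemma C.2, its run is honest. Each operation of this run contributes at least one event. Conversely, an honest accepting run yields a complete execution without failed CASes, which is a witness by Lemma C.2. It needs no carriers if $R$ does not use the bag. The size bounds are immediate from Section 5.1. ∎

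## D Proofs of Section 6

### D.1 Proof of Lemma 6.1

**The program.** The locations are $x$, $y$ and $z_0,\dots,z_\rho$, and only the value $0$ is written. The two threads are

$$
\begin{aligned}
t_1&\colon\ \mathtt w(x);\ \mathtt w(x);\ \mathtt w(z_0);\ \dots;\ \mathtt w(z_\rho);\ \text{follow a path of }R\text{ to its final state};\ \mathtt r(y)\\
t_2&\colon\ \mathtt w(y);\ \mathtt w(y);\ \mathtt r(x).
\end{aligned}
$$

Reads and writes carry the annotation $0$. The operation $\mathtt{clear}(j)$ becomes $\mathtt w(z_j)$. The operations $\mathtt{put}$ and $\mathtt{ask}$ become blocks of instructions $\mathsf{CAS}(z_j,0,0)$, as follows, where $\bar a$ is the bitwise complement of $a$.

| Model | Cell $p$ | $\mathtt{put}(j,p,a)$ | $\mathtt{ask}(j,p,a)$ |
|---|---|---|---|
| $\mathsf{Irr}_d$ | $(u,v)\in\{0,1\}^d\times\{0,1\}^{d-1}$ | $\mathsf P\langle va,u\rangle$ | $\mathsf A\langle u,v\bar a\rangle$ |
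| $\mathsf{Acy}_d$ | $u\in\{0,1\}^{d-1}$ | $\mathsf P\langle a,u0\rangle\,\mathsf P\langle\bar a,u1\rangle$ | $\mathsf A\langle u0,a\rangle\,\mathsf A\langle u1,\bar a\rangle$ |

**Executions under RA.** Consider an RA-consistent execution. No CAS fails. Each location is written by one thread, so $\mathsf{mo}\subseteq\mathsf{po}$, and every RMW reads from its $\mathsf{mb}$-predecessor. Call a read *stale* if its source is not $\mathsf{mo}$-last.

Suppose that $\mathtt r(y)$ is absent or not stale. List the writes of $t_2$, then the events of $t_1$, and insert $\mathtt r(x)$, if present, directly after its source. This is an SC interleaving. If $\mathtt r(x)$ is absent or not stale, list the events of $t_1$ other than $\mathtt r(y)$, then those of $t_2$, and insert $\mathtt r(y)$, if present, directly after its source. This is again an SC interleaving.

So, in a witness, both reads are present and stale. In particular, $t_1$ has followed a run of $R$ to its final state.

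Conversely, each such run gives one execution of this form. It is not SC-consistent, as the two second writes and the two reads form a cycle of $\mathsf{po}\cup\mathsf{fr}$. It is RA-consistent, since the only $\mathsf{porf}$-edges between the threads lead from the two first writes to the two reads. It remains to show that it satisfies the added axiom iff the run is honest.

**The added axiom.** In this execution, $\mathsf{back}$ relates any two RMWs. It does so through $\mathtt r(y)$, the second write to $y$, $\mathtt r(x)$ and the second write to $x$. Moreover, $\mathsf{rf}^+$ leads from one block to another iff the second comes later on the same $z_j$, with no $\mathtt{clear}(j)$ in between. Say that a $\mathsf P$-marker $f$ *matches* an $\mathsf A$-marker $g$ if their blocks are related in this way and $\mathit{right}(f)=\mathit{left}(g)$.

The expression $\varphi_d$ has a loop at $f$ iff $f$ matches some $g$ with $\mathit{right}(g)=\mathit{left}(f)$. By the table, such a pair exists iff some $\mathtt{ask}(j,p,a)$ occurs while row $j$ contains $\langle p,\bar a\rangle$, i.e., iff there is a lie.

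The expression $\psi_d$ relates $\mathsf P$-markers $f$ and $f'$ iff $f$ matches some $g$ with $\mathit{right}(g)<\mathit{left}(f')$. In an honest run, every match has $\mathit{right}(g)=\mathit{left}(f)$. Then $\mathit{left}$ strictly increases along $\psi_d$, which is thus acyclic. If a lie claims $a$ while $a'\ne a$ is stored, then $a<a'$ or $\bar a<\overline{a'}$. So, $\psi_d$ has a loop at one of the two markers of that $\mathtt{put}$. ∎

### D.2 Proof of Theorem 1.5

Take threads $t_1,t_2,t'_1,\dots,t'_n$ and locations $y,x_1,\dots,x_n,z_1,\dots,z_n$, so that $k=3n+3$. Let $U=\{1,\dots,n\}^2\times\{0,1\}^d\times\{0,1\}^d$.

For $I\subseteq U$, let $\sigma_I$ be the following interleaving.

1. Thread $t_1$ writes every $z_j$, and $t_2$ writes $y$.
2. Each $t'_i$ in turn writes $x_i$ twice. On each $z_j$, it then performs one RMW annotated $0$, followed by a block $\mathsf P\langle v,u\rangle$ for every $(i,j,u,v)\in I$.

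For $q=(i,j,u,v)\in U$, let $\tau_q$ be the following continuation. Thread $t_1$ performs $\mathsf A\langle u,v\rangle$ on $z_j$ and reads $y$. Then $t_2$ writes $y$, and performs the final read $e$ on $x_i$.

Consider the graph of $\sigma_I\tau_q$, in which $e$ reads from the first write to $x_i$. Let $g$ be the second write to $x_i$. The graph is not SC-consistent. Indeed, $g$ reaches the block of $t_1$ by $\mathsf{po};\mathsf{rf}^+$, and this block reaches $g$ by $\mathsf{po};\mathsf{fr};\mathsf{po};\mathsf{fr}$.

The graph is RA-consistent. The only edge of $\mathsf{po}\cup\mathsf{rf}\cup\mathsf{mo}\cup\mathsf{fr}$ against the interleaving is $e\xrightarrow{\mathsf{fr}}g$, and $g$ is not $\mathsf{porf}$-before $e$.

There is exactly one $\mathsf A$-block, and $\mathsf{back}$ leads from it exactly to the RMWs of $t'_i$. So, $\varphi_d$ has a loop iff $t'_i$ performed $\mathsf P\langle v,u\rangle$ on $z_j$, i.e., iff $q\in I$.

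A monitor must therefore report a violation on $\sigma_I\tau_q$ iff $q\notin I$. Hence, it is in different states after $\sigma_I$ and $\sigma_{I'}$ whenever $I\ne I'$. It thus needs at least $|U|=n^24^d=\Omega(k^2m^2)$ bits. ∎
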